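\documentclass[conference,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Load Threshold and Second-Order Limits of Approximate Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu and Shroff showed that, when a random fraction $\delta$ of $n$ workers straggle, recovering the gradient with error $\epsilon$ takes a computation load $d$ of order $\log(1/\epsilon)/\log(1/\delta)$. For $\delta$ bounded away from $0$ and $1$ and any $\epsilon\to0$, we give a necessary and sufficient condition for load $d$ to be enough. The condition rests on the second-order term of the smallest error attainable with a prescribed probability. Over most of the range, this error exceeds $n\delta^d$ by an amount of order $\sqrt{n\delta^dV}$, and $V$ undergoes a transition near $\delta^d=n^{-1/5}$. Above the transition, the fractional repetition code is second-order optimal. Below it, a new code improves the second-order term by a factor of order $\sqrt d$. We find the optimal constant on both sides and the optimal order throughout the transition. The lower bounds hold for all real coding matrices.
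\end{abstract}

\section{Introduction}

Distributed gradient descent is delayed by its slowest workers, the stragglers. Gradient coding~\cite{tandon} removes this delay through redundancy. The data is cut into $n$ partitions, and each of $n$ workers returns one linear combination of the gradients of at most $d$ partitions. Exact recovery from every pattern of $s$ stragglers needs a \emph{computation load} $d\ge s+1$.

Much less is needed if the $s=\delta n$ stragglers are random and a squared error $\epsilon n$ is tolerated. For $\epsilon=O(1/\log^2n)$, Wang, Liu and Shroff~\cite{wls} obtained the lower bound
\begin{equation}\label{eq:wls}
d\ \ge\ \frac{1}{\log(1/\delta)}\,\log\frac{n\log^2(1/\delta)}{(2\epsilon n+4)\log^2n}.
\end{equation}
They also gave a batch raptor code of average load $O(\log(1/\epsilon)/\log(1/\delta))$. The fractional repetition code (FRC) has expected error about $n\delta^d$, which is the optimal expectation~\cite{cpe,gw}.

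These results give the load to first order. They do not say exactly which loads suffice, because a guarantee with high probability depends on how the error fluctuates. The FRC loses $d$ partitions at a time, so its error fluctuates a great deal. Spreading the partitions over the workers reduces the fluctuation, but it makes the surviving messages harder to combine. This leads to two questions.

\emph{Exactly which pairs of load and error are achievable? When can a code of the same load do better than fractional repetition?}

\subsection{Main Contribution}

We answer both questions when $\delta$ is bounded away from $0$ and $1$ and $d\to\infty$. Put
\begin{equation}\label{eq:par}
q=\delta^d,\qquad \lambda=nq,\qquad \theta=q\,n^{1/5}d^{8/5},\qquad V=\min\{d,\max\{1,\theta\}\}.
\end{equation}
We prove that some code of load $d$ has error at most $\epsilon n$ with probability $1-o(1)$ if and only if
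\begin{equation*}
\begin{cases}
\epsilon n\ge\lambda-o(d)&\text{when }\lambda=o(d^2),\\
(\epsilon n-\lambda)/\sqrt{\lambda V}\to+\infty&\text{when }\lambda=\Omega(d^2).
\end{cases}
\end{equation*}
This replaces the bounds in both main theorems of~\cite{wls} by one exact criterion. For $\epsilon n\gg\log^2n$ it determines the minimum load as an integer.

We also determine the second-order term of the smallest error attainable with a fixed failure probability $\eta<1/2$. TABLE~\ref{tab} lists the results, where $z_\eta$ is the upper $\eta$-quantile of the standard normal law. The function $v$ is explicit, and $v(\delta)=1+2\delta$ for $\delta\le1/2$. The gains over the FRC come from a construction that we call the \emph{layered batch code} (LBC).

\begin{table}[t]
\centering
\caption{Error attainable with probability $1-\eta$, minus $\lambda$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Range & FRC & Optimum over all codes & Attained by\\ \hline
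$d\ll\lambda\ll d^2$ & $\sim z_\eta\sqrt{d\lambda}$ & $-\Theta(d)$ & LBC with a small FRC\\ \hline
$\lambda\gg d^2$, $\theta\ll1$ & $\sim z_\eta\sqrt{d\lambda}$ & $\sim z_\eta\sqrt{v(\delta)\lambda}$ & LBC\\ \hline
$1\lesssim\theta\lesssim d$ & $\sim z_\eta\sqrt{d\lambda}$ & $\Theta(\sqrt{\theta\lambda})$ & LBC\\ \hline
$\theta\gg d$ & $\sim z_\eta\sqrt{d\lambda}$ & $\sim z_\eta\sqrt{d\lambda}$ & FRC\\ \hline
\end{tabular}
\end{table}

The bound~\eqref{eq:wls} counts the partitions that no surviving worker stores. Our lower bounds also account for the error on partitions that do survive. This error is the source of both the constant $v(\delta)$ and the transition near $q=n^{-1/5}$.

\subsection{Related Literature}

The FRC is due to Tandon et al.~\cite{tandon}. Approximate recovery was introduced by Raviv et al.~\cite{raviv}, and Charles et al.~\cite{cpe} analyzed the mean and tail of the error of the FRC. The closest work to ours is~\cite{wls}, whose model we use. Glasgow and Wootters~\cite{gw} built graph codes with expected error $n\delta^{d-o(d)}$ and better worst-case error than the FRC. Other work treats worst-case stragglers~\cite{kadhe,jiang} or shorter messages~\cite{munim}. We know of no earlier second-order result for gradient codes.

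A second line of work asks only whether the data survives. Yu and Gibbons~\cite{yu} showed how correlation between the placements of objects affects the probability that enough of them are available. This effect is the starting point of our analysis. Optimality results for disjoint batches appear in~\cite{bs} and, for coupon collection with group drawings, in~\cite{zs}. Linear decoding error plays no role in those results.

Our second-order question is modelled on channel dispersion~\cite{ppv}. The LBC combines batching, as in~\cite{wls,gw}, with Gallager's layered ensemble~\cite{gallager} and Edmonds' theorem on generic matrices~\cite{edmonds}. The lower bounds use size biasing~\cite{gr} and a resampling step like that of Moser and Tardos~\cite{mt}. The inequalities of Cantelli, Efron--Stein, Harris and Hoeffding are used in their standard forms~\cite{blm}.

\section{Preliminaries}

\subsection{Problem Formulation}

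A code is a matrix $A\in\mathbb{R}^{n\times n}$. Worker $w$ returns $\sum_iA_{wi}g_i$, where $g_i$ is the gradient on partition $i$. We say that $w$ \emph{holds} column $i$ if $A_{wi}\ne0$. The set $T$ of stragglers is a uniformly random subset of $[n]$ of size $s=\delta n$. The other workers are \emph{survivors}, and $A_S$ is the submatrix of their rows.

\begin{definition}
The computation load $\kappa(A)$ is the largest number of columns held by one worker. The recovery error is $\err=\err(T)=\min_u\|A_S^{\top}u-1_n\|^2$.
\end{definition}

\begin{definition}
A pair of sequences $(d,\epsilon)$, indexed by $n$, is \emph{achievable} if there are codes with $\kappa(A)\le d$ and $\PP(\err>\epsilon n)\to0$. For $0<\eta<1$, let
\[
e^*(\eta)=\inf\{t:\ \PP(\err>t)\le\eta\text{ for some $A$ with }\kappa(A)\le d\}.
\]
\end{definition}

Thus $(d,\epsilon)$ is achievable when the class $\mathcal G_\epsilon$ of~\cite{wls} contains a code of load at most $d$.

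Throughout, $n\to\infty$, the fraction $\delta$ stays in a fixed compact subinterval of $(0,1)$, and
\[
d\to\infty,\qquad d=O(\log n).
\]
Larger loads are of no interest, since a load $O(\log n)$ already gives exact recovery. We often use that $d^Cq\to0$ and $d^C=n^{o(1)}$ for every constant $C$.

\subsection{Main Results}

Recall the parameters in~\eqref{eq:par}.

\begin{theorem}\label{thm:main}
Let $\epsilon=\epsilon(n)\ge0$.
\begin{enumerate}
\item[(a)] If $\lambda=o(d^2)$, then $(d,\epsilon)$ is achievable if and only if $\max\{\lambda-\epsilon n,0\}=o(d)$.
\item[(b)] If $\lambda=\Omega(d^2)$, then $(d,\epsilon)$ is achievable if and only if $(\epsilon n-\lambda)/\sqrt{\lambda V}\to+\infty$.
\end{enumerate}
\end{theorem}

All our statements hold along subsequences of $n$. Every subsequence has a further subsequence of type (a) or (b), so the theorem decides achievability in all cases. In terms of the load it gives the following.

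\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] The pair $(d,0)$ is achievable if and only if $d-\frac{\log n-\log\log n}{\log(1/\delta)}\to+\infty$.
\item[(ii)] Let $\epsilon\to0$ and $\epsilon n/\log^2n\to\infty$, and put $d_\epsilon=\lceil\log(1/\epsilon)/\log(1/\delta)\rceil$. Load $d_\epsilon-1$ is not achievable, and load $d_\epsilon+1$ is. Load $d_\epsilon$ is achievable if and only if it satisfies the condition in Theorem~\ref{thm:main}(b).
\end{enumerate}
\end{corollary}

For the second result, define the continuous piecewise linear function
\begin{equation}\label{eq:v}
v(\delta)=2a+1-a(a+1)(1-\delta),\qquad a=\lfloor 1/(1-\delta)\rfloor .
\end{equation}

\begin{theorem}\label{thm:second}
Fix $\eta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $d=o(\lambda)$ and $\lambda=o(d^2)$, then $\lambda-e^*(\eta)=\Theta(d)$.
\item[(b)] If $\lambda/d^2\to\infty$, then $e^*(\eta)-\lambda=\Theta(\sqrt{\lambda V})$. Moreover,
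\[
e^*(\eta)=\begin{cases}
\lambda+(z_\eta+o(1))\sqrt{v(\delta)\lambda}&\text{if }\theta\to0,\\
\lambda+(z_\eta+o(1))\sqrt{d\lambda}&\text{if }\theta/d\to\infty.
\end{cases}
\]
\end{enumerate}
\end{theorem}

All proofs are in the Appendix. The first step is a change of model.

\begin{lemma}\label{lm:iid}
It suffices to prove Theorems~\ref{thm:main} and~\ref{thm:second} when each worker straggles independently with probability $\delta$.
\end{lemma}

We use independent stragglers from here on.

\textbf{Notation}: Let $\kappa(A)\le d$, and let $N_i$ be the set of workers that hold column $i$. Column $i$ is \emph{lost} if $N_i\subseteq T$, and \emph{regular} if $|N_i|=d$. Columns $i,j$ \emph{meet} if $N_i\cap N_j\neq\emptyset$. A regular column meets at most $d^2$ columns, itself included. Let $R$ be the set of regular columns and $n_0=n-|R|$. Let $Z_R$ and $Z_0$ count the lost regular and lost irregular columns. Each lost column contributes exactly $1$ to the error, so
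\[
\err=Z_R+Z_0+X,
\]
where the \emph{excess} $X\ge0$ is the least squared error on the other columns. Put
\[
\mu=\EE Z_R=\lambda-qn_0,\qquad\sigma^2=\Var Z_R,\qquad W=(Z_R-\mu)/\sigma.
\]
We write $O_P(x)$ for a random variable whose ratio to $x$ is bounded in probability.

\section{Lost Partitions and Exact Recovery}

This section treats the lost columns alone. That is enough to settle the case $\epsilon=0$.

\subsection{Minimum Computation Load}

A code need not replicate all partitions equally often. The first lemma limits what it can gain from this.

\begin{lemma}\label{lm:irr}
We have $(1-q)\mu\le\sigma^2\le d\mu$. There is a constant $c_0>0$ such that, for all $x>0$,
\[
\PP\big(Z_0<(1+c_0)qn_0-x\big)\le\frac{d}{d+4c_0x}.
\]
In particular,
\begin{equation}\label{eq:basic}
\err\ \ge\ \lambda+c_0qn_0+(Z_R-\mu)-O_P(d).
\end{equation}
\end{lemma}

The regular columns obey a limit law, however they are placed.

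\begin{lemma}\label{lm:limit}
If $\sigma/d\to\infty$, then $W$ converges to the standard normal law. If $\sigma=\Omega(d)$, then $\liminf\PP(W>K)>0$ for every constant $K$.
\end{lemma}

Together, the two lemmas show that the error cannot usually lie much below $\lambda$.

\begin{theorem}\label{thm:first}
Consider any codes of load at most $d$. If $\lambda-t\ge\gamma d$ for a constant $\gamma>0$, then $\liminf\PP(\err>t)>0$. If $(\lambda-t)/d\to\infty$, then $\liminf\PP(\err>t)\ge1/2$.
\end{theorem}

\subsection{Fractional Repetition Code}

We use the following form of the FRC, which needs no divisibility assumption.

\begin{definition}
Let $n'\ge d^2$, and write $n'=md-r$ with $0\le r<d$. The FRC of size $n'$ is block diagonal, with $m-r$ all-one blocks of size $d$ and $r$ all-one blocks of size $d-1$.
\end{definition}

This code has $X=0$. With probability $1-O(dq)$ no short block is lost, and then the error is $d$ times a $\mathrm{Bin}(m-r,q)$ variable. In particular,
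\begin{equation}\label{eq:frc}
\PP(\err>0)\le n'q/d+O(dq).
\end{equation}
With Theorem~\ref{thm:first}, this shows that $(d,0)$ is achievable exactly when $\lambda=o(d)$. If instead $n'=n$ and $\lambda/d\to\infty$, then $(\err-\lambda)/\sqrt{d\lambda}$ is asymptotically standard normal.

\section{$\epsilon$-Approximate Gradient Code}

By~\eqref{eq:basic}, a good code should have small $\sigma$. We first show that small $\sigma$ forces a large excess. We then construct a code that balances the two.

\subsection{Tradeoff Between Variance and Excess}

The first obstruction is local. Suppose that one survivor holds columns $i,j$, a second holds $j,l$, and no other copy of these three columns survives. If the coefficients are equal, then recovering $g_i$ and $g_l$ counts $g_j$ twice. Such an event has probability at least of order $q^3$, and a code far from the FRC admits many of them.

\begin{lemma}\label{lm:local}
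Let $\gamma>0$ be constant. Suppose that $\theta\ge1$, $n_0=o(n/d^2)$ and $b:=\sigma^2/\lambda\le(1-\gamma)d$. There is a constant $c>0$ such that, with probability $1-o(1)$,
\[
X\ \ge\ c\,\frac{nq^3d^4}{b^2}\ =\ c\,\frac{\theta^{5/2}\sqrt\lambda}{b^2}.
\]
\end{lemma}

This excess has the same order as the fluctuation $\sqrt{b\lambda}$ when $b=\theta$, which explains the definition of $\theta$.

The second obstruction is global. Informally, if losing a group of columns adds only the size of the group to the error, then the indicator vector of that group was in the row space of $A_S$. This space has dimension at most about $(1-\delta)n$, so the groups cannot all be small.

\begin{lemma}\label{lm:rank}
Let $\gamma>0$ be constant. Suppose that $\lambda\to\infty$, $n_0=o(n)$ and $\sigma^2\le(v(\delta)-\gamma)\lambda$. Then $(\err-Z_R)/\sqrt\lambda\to\infty$ in probability.
\end{lemma}

The two lemmas bound the variance of every good code.

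\begin{theorem}\label{thm:var}
Let $\lambda=\Omega(d^2)$. Suppose that codes of load at most $d$ satisfy $\liminf\PP(\err\le\lambda+K\sqrt{\lambda V})>0$ for a constant $K$. Then $\sigma^2=\Omega(\lambda V)$. Moreover, $\sigma^2\ge(v(\delta)-o(1))\lambda$ if $\theta\to0$, and $\sigma^2\ge(1-o(1))d\lambda$ if $\theta/d\to\infty$.
\end{theorem}

\subsection{Random Code Design}

The parameter of the code is the number $k$ of batches held by each worker.

\begin{definition}
\emph{(Layered batch code)} Write $d=b_1+\dots+b_k$ with each $b_t\in\{\lfloor d/k\rfloor,\lceil d/k\rceil\}$. Put $\ell=d^3$ and $L=d\ell$. A \emph{block} has $L$ workers, arranged in $d$ layers of $\ell$ workers. Its $L$ partitions are grouped into batches. For each type $t\in[k]$ there are $\ell$ batches, each of size $b_t$.

For every type and layer, a bijection assigns the batches of that type to the workers of that layer. A worker uses a single coefficient for all partitions in a batch that it holds. Within the block these coefficients are algebraically independent over $\mathbb Q$ and lie in $[1-1/n,1+1/n]$.

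The code is block diagonal. It consists of $\lfloor n/L\rfloor-1$ copies of the block and an FRC on the remaining workers and partitions.
\end{definition}

In a block, each worker holds $d$ columns and each column is regular. Random bijections give the following guarantee.

\begin{theorem}\label{thm:code}
Let $1\le k\le k_0:=\lfloor(1-\delta)d-2\sqrt d\rfloor$. The bijections can be chosen so that
\[
\EE Z_0=o(1),\quad \mu=\lambda-o(1),\quad \sigma^2=(1+o(1))\,v(1-k/d)\,\lambda,\quad \EE X=O(nq^3d^2k^2)+o(1).
\]
Here $v(1-k/d)=\sum_tb_t^2/d\le\lceil d/k\rceil$.
\end{theorem}

The excess has the order allowed by Lemma~\ref{lm:local}. For $k=k_0$, the variance meets the limit in Lemma~\ref{lm:rank}.

\textbf{Example 1.} Let $\delta=1/2$ and $n=4^d$, so that $\lambda=\sqrt n$ and $\theta\to0$. Take $\epsilon n=\sqrt n+(nd)^{1/4}$. The FRC of load $d$ exceeds this error with probability tending to $1/2$. The LBC of load $d$ with $k=k_0$ exceeds it with probability tending to $0$.

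\section{Conclusion}

We characterized the achievable pairs of load and error when a constant fraction of the workers straggle at random and the error vanishes. Fractional repetition is second-order optimal for $\delta^d\gg n^{-1/5}(\log n)^{-3/5}$. Between $\delta^d\gg(\log n)/n$ and $\delta^d\ll n^{-1/5}(\log n)^{-3/5}$, it is not.

We have not treated bounded $d$, or $\delta$ tending to $0$ or $1$. The constants in the first and third rows of TABLE~\ref{tab} remain open. We also assume exact real arithmetic, as the model does, and give no bound on the decoding coefficients of the LBC.

\appendix

\subsection{Proof of Lemma~\ref{lm:iid}}
\begin{proof}
Give the workers independent uniform labels in $[0,1]$, and let $T$ consist of the $s$ workers with the smallest labels. Let $T_\pm$ consist of the workers with label at most $\delta_\pm=\delta\pm d/\sqrt n$. By Chebyshev's inequality, $T_-\subseteq T\subseteq T_+$ with probability $1-o(1)$. On this event, $\err(T_-)\le\err(T)\le\err(T_+)$ for every code.

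Replacing $\delta$ by $\delta_\pm$ multiplies $q$, $\theta$, $V$ and $v(\delta)$ by $1+o(1)$. It changes $\lambda$ by
\[
O(\lambda d^2/\sqrt n)=O(d^2\sqrt q\,\sqrt\lambda)=o(\sqrt\lambda),
\]
which is $o(d)$ when $\lambda=o(d^2)$. The conditions in Theorem~\ref{thm:main} are therefore unchanged. For Theorem~\ref{thm:second}, apply the independent version with parameters $(\delta_-,\eta+\zeta)$ and $(\delta_+,\eta-\zeta)$ for a small constant $\zeta>0$. Letting $\zeta\to0$ gives the sharp constants.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:irr}}
\begin{proof}
The loss indicators of two columns have nonnegative covariance, so $\sigma^2\ge(1-q)\mu$. Expand each indicator in the orthonormal product basis indexed by sets of workers. A nonempty set lies in $N_i$ for at most $d$ columns $i$, so it occurs in at most $d$ expansions. By Cauchy--Schwarz, the variance of any sum of these indicators is at most $d$ times the sum of their variances. Hence $\sigma^2\le d\mu$ and $\Var Z_0\le d\mu_0$, where $\mu_0=\EE Z_0$.

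The remaining claim is trivial if $n_0=0$, so let $n_0>0$. The line through $(d-1,\delta^{d-1})$ and $(d+1,\delta^{d+1})$ is decreasing and is at most $\delta^y$ at every integer $y\ne d$. Since $\sum_i|N_i|\le nd$, the average of $|N_i|$ over irregular columns is at most $d$. Therefore
\[
\mu_0\ge\tfrac12(\delta+\delta^{-1})\,qn_0 .
\]
The factor $\frac12(\delta+\delta^{-1})$ exceeds $1$ by at least a constant, so $(1-c_0)\mu_0\ge(1+c_0)qn_0$ for some constant $c_0>0$. Cantelli's inequality bounds the probability in the lemma by
\[
\frac{d\mu_0}{d\mu_0+(c_0\mu_0+x)^2}\le\frac d{d+4c_0x}.
\]
Finally, \eqref{eq:basic} follows from $\err\ge Z_R+Z_0$ and $\mu+qn_0=\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:limit}}
\begin{proof}
For $i\in R$ define
\begin{equation}\label{eq:C}
C_i(T)=\{j\in R:\ N_j\not\subseteq T,\ N_j\setminus N_i\subseteq T\},\qquad D_i=|C_i(T)|.
\end{equation}
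These are the regular columns that become lost when $N_i$ is added to $T$. They all meet $i$, so $D_i\le d^2$. Conditioned on the loss of $i$, the straggler set has the law of $T\cup N_i$. Thus, for every function $f$,
\begin{equation}\label{eq:bias}
\EE[(Z_R-\mu)f(T)]=q\sum_{i\in R}\EE[f(T\cup N_i)-f(T)].
\end{equation}
Taking $f=Z_R$ gives $\sigma^2=q\sum_i\EE D_i$. So
\[
\nu_n(\cdot)=\frac q{\sigma^2}\sum_{i\in R}\EE\big[D_i\,\mathbf 1\{D_i/\sigma\in\cdot\}\big]
\]
is a probability measure. At most $2d$ columns share $d/2$ or more workers with $i$. Any other regular column is in $C_i$ with probability at most $\sqrt q$. Hence $\PP(D_i>2d)\le d^2\sqrt q$, and
\begin{equation}\label{eq:tight}
\nu_n\big((2d/\sigma,\infty)\big)\le(\mu/\sigma^2)\,d^4\sqrt q=o(1).
\end{equation}

Assume $\sigma=\Omega(d)$, and let $t$ range over a bounded interval. Put
\[
\varphi(t)=\EE e^{\ii tW},\qquad H_t=\frac q\sigma\sum_{i\in R}\big(e^{\ii tD_i/\sigma}-1\big).
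\]
By~\eqref{eq:bias}, $\varphi'(t)=\ii\,\EE[e^{\ii tW}H_t]$. The event $j\in C_i$ depends only on the workers in $N_j$. Changing one worker therefore changes at most $d^3$ of these events, and it changes $H_t$ by at most $|t|qd^3/\sigma^2$. At most $d|R|$ workers are relevant, so the Efron--Stein inequality gives
\[
\EE|H_t-\EE H_t|^2\le t^2d^7q\mu/\sigma^4=o(1).
\]
It follows that $\varphi'(t)=\ii\varphi(t)\EE H_t+o(1)$ uniformly in $t$. Here $\EE H_t=\int x^{-1}(e^{\ii tx}-1)\,\nu_n(dx)$ has modulus at most $|t|$. Integrating,
\[
\varphi(t)=\exp\left(\int\frac{e^{\ii tx}-1-\ii tx}{x^2}\,\nu_n(dx)\right)+o(1),
\]
where the integrand is $-t^2/2$ at $x=0$.

By~\eqref{eq:tight}, every subsequence has a further subsequence along which $\nu_n$ converges weakly to a probability measure $\nu$ on a bounded interval $[0,C]$. Along it, $W$ converges to the corresponding infinitely divisible law. If $\nu$ is the point mass at $0$, this law is standard normal, and this case is forced when $\sigma/d\to\infty$. Otherwise $\nu([x_0,C])>0$ for some $x_0>0$. The law then has a nonzero compound Poisson convolution factor with positive jumps. In both cases it gives positive mass to $(K,\infty)$ for every $K$.
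\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}
\begin{proof}
Put $x=(\lambda-t)/3$. Both $Z_0$ and $Z_R$ increase with $T$, so Harris' inequality gives
\[
\PP(\err>t)\ge\PP(Z_0\ge qn_0-x)\,\PP(Z_R\ge\mu-x).
\]
By Lemma~\ref{lm:irr}, the first factor is at least $4c_0x/(d+4c_0x)$. Passing to a subsequence, we may assume that $\sigma=O(d)$ or $\sigma/d\to\infty$. In the first case, the second factor is at least $x^2/(x^2+O(d^2))$ by Cantelli's inequality. In the second case, it is at least $1/2-o(1)$ by Lemma~\ref{lm:limit}. Both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:local}}
\begin{proof}
Since $\theta\ge1$, we have $nq^3\ge n^{2/5-o(1)}$, which exceeds every fixed power of $d$. Also $b\ge1-o(1)$ by Lemma~\ref{lm:irr}.

\textbf{Step 1: Two sources of excess.} Let $\alpha=A_S^\top u$ be any decoded vector. Two regular columns $i,j$ held by $w$ are \emph{balanced at $w$} if $A_{wi}/A_{wj}\in[4/5,5/4]$. The \emph{event} of an unbalanced pair is that $w$ is the only survivor in $N_i\cup N_j$. On this event, $\alpha_i$ and $\alpha_j$ cannot both lie in $[0.9,1.1]$.

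A \emph{path} is a tuple $\pi=(i,w,j,w',l)$ with $i,j,l\in R$ and
\[
w\in(N_i\cap N_j)\setminus N_l,\qquad w'\in(N_j\cap N_l)\setminus N_i .
\]
It is balanced if $i,j$ are balanced at $w$ and $j,l$ are balanced at $w'$. Its event $E_\pi$ is that $w,w'$ are the only survivors in $N_i\cup N_j\cup N_l$. Suppose that $\pi$ is balanced, $E_\pi$ occurs, and $\alpha_i,\alpha_l\ge0.9$. Then $\alpha_j\ge\frac45(\alpha_i+\alpha_l)>1.1$.

In both situations the columns involved are not lost, and they contribute at least $1/100$ to $\|\alpha-1_n\|^2$.

\textbf{Step 2: Removing defects.} A \emph{defect} is an unbalanced pair, or a balanced path with $|N_i\cap N_j|\ge\sqrt d$. Its event has probability at least $(1-\delta)^2q^3\delta^{-\sqrt d}$. The workers of a defect are those that hold one of its columns. Take a maximal family of defects with disjoint sets of workers.

Suppose the family has at least $n/d^7$ members. Their events are independent and their columns are distinct. Hence $X=\Omega(nq^3\delta^{-\sqrt d}d^{-7})$ with probability $1-o(1)$, which is more than we claim.

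Otherwise, the workers of the family hold at most $3n/d^5$ columns. By maximality, every defect contains one of these columns. Each other column of the defect is reached from it in at most two steps between meeting columns. So at most $3n/d$ columns lie in defects.

Call a worker \emph{full} if it holds $d$ regular columns. At most $dn_0$ workers are not full, and they hold at most $d^2n_0=o(n)$ columns. Let $R'$ be the set of regular columns that lie in no defect and are held only by full workers. Then $|R'|=n-o(n)$, and every path with middle column in $R'$ is balanced. We claim that
\begin{equation}\label{eq:overlap}
i,j\in R',\ N_i\ne N_j\quad\Longrightarrow\quad|N_i\cap N_j|<\sqrt d.
\end{equation}
If this fails, choose $w\in N_i\cap N_j$ and $w'\in N_j\setminus N_i$. Both workers hold exactly $d$ regular columns, and only $w$ holds $i$. So $w'$ holds a regular column $l$ that $w$ does not. Then $(i,w,j,w',l)$ is a defect containing $j$, a contradiction.

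\textbf{Step 3: Counting paths.} Divide $R'$ into \emph{classes} of columns with the same set $N_j$, and let $m_j$ be the size of the class of $j$. All covariances of loss indicators are nonnegative, so $q(1-q)\sum_{j\in R'}m_j\le\sigma^2$. Thus $\sum_{j\in R'} m_j\le(1+o(1))bn$.

If $b\ge d/16$, put $U=R'$. Otherwise put $U=\{j\in R':m_j\le2b\}$, which has at least $(1/2-o(1))n$ elements. In both cases $U$ is a union of classes of size at most $16b$.

For $j\in U$, let $a_j\le d^2$ count the pairs $(w,i)$ with $i\in U$, $N_i\ne N_j$ and $w\in N_i\cap N_j$. Let $\deg(w)$ be the number of columns of $U$ held by $w$. By Cauchy--Schwarz,
\[
\sum_{j\in U}a_j=\sum_w\deg(w)^2-d\sum_{j\in U}m_j\ge\frac{d^2|U|^2}{n}-(1+o(1))\,dbn=\Omega(nd^2).
\]
The last step uses $b\le(1-\gamma)d$ in the first case and $b<d/16$ in the second.

Two pairs $(w,i)$ and $(w',l)$ counted by $a_j$ form a path unless $w'\in N_i$ or $w\in N_l$. By~\eqref{eq:overlap}, there are at most $2d^{3/2}a_j$ such exceptions. The number of paths with all columns in $U$ is therefore at least
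\[
\sum_{j\in U}\big(a_j^2-2d^{3/2}a_j\big)=\Omega(nd^4).
\]

\textbf{Step 4: Adding the contributions.} Let $\pi$ be such a path, and let $I,J,K$ be the three distinct classes of its columns. Give it the weight
\[
y_\pi=\frac{\min\{|I|,|J|,|K|\}}{|I||J||K|}\in\big[(16b)^{-2},1\big].
\]
Let $E_\pi^*$ be the event that $E_\pi$ occurs and every column of $U\setminus(I\cup J\cup K)$ that meets a column of $\pi$ has at least three survivors. There are at most $3d^2$ such columns. By~\eqref{eq:overlap}, each has at least $d-3\sqrt d$ workers on which $E_\pi$ does not depend. Hence
\[
\PP(E_\pi^*\mid E_\pi)\ge1-O\big(d^4\delta^{d-3\sqrt d}\big),\qquad\text{and so}\qquad\PP(E^*_\pi)=\Omega(q^3).
\]
Put $Y=\sum_\pi y_\pi\mathbf 1\{E_\pi^*\}$. Then $\EE Y=\Omega(nq^3d^4/b^2)$. Each event depends on $d^{O(1)}$ workers, and each worker affects $d^{O(1)}$ events. So $\Var Y\le d^{O(1)}\EE Y$, and $Y\ge\EE Y/2$ with probability $1-o(1)$.

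Suppose that $E_\pi^*$ and $E_{\pi'}^*$ both occur and that the two paths share a class. The columns of $\pi'$ are connected under meeting, and each has at most two survivors. So the two paths have the same three classes. They then have the same two survivors and the same middle class. Thus they differ only by reversal and by the choice of columns within classes.

The triples of classes that occur are therefore disjoint, and each contributes $2\min\{|I|,|J|,|K|\}$ to $Y$. It contains $\min\{|I|,|J|,|K|\}$ balanced paths with disjoint columns whose events occur. By Step 1, $X\ge Y/200$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:rank}}
\begin{proof}
Write $F=\err-Z_R\ge0$ and $v=v(\delta)$, and fix $K>0$. We show that forcing the loss of about $\sqrt\lambda$ random columns makes $F$ large. We then transfer this conclusion to the original distribution.

Let $B(T)$ count the ordered pairs $(i,j)$ of meeting regular columns with $N_j\setminus N_i\subseteq T$. Let $\Lambda(T)$ count the ordered pairs of meeting regular columns that are both lost. Both counts allow $i=j$ and increase with $T$. In the notation of~\eqref{eq:C}, $\sum_iD_i\le B(T)$. Also
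\begin{equation}\label{eq:B}
q\,\EE B=\EE\Lambda\le\sigma^2+nd^2q^2\le(v-\gamma+o(1))\lambda.
\end{equation}
One worker changes $B$ by at most $d^3$, so $\Var B\le nd^6=o(n^2)$. Define
\[
\mathcal E=\{T:\ F(T)\le K\sqrt\lambda,\ \ \err(T)\le2\lambda,\ \ B(T)\le(v-\gamma/2)n\}.
\]
Since $Z_R=\mu+O_P(\sqrt\lambda)$, we have $\PP(F\le K\sqrt\lambda)\le\PP(\mathcal E)+o(1)$. It remains to show that $\PP(\mathcal E)\to0$.

\textbf{Step 1: Losing one more column.} Let $\rho>0$ be a small constant. Call $T$ \emph{admissible} if
\[
\err(T)\le2\lambda,\qquad B(T)\le(v-\gamma/2)n,\qquad|T|\ge(\delta-\rho)n.
\]
Fix an admissible $T$. Let $P_T$ be the orthogonal projection onto the span of the surviving rows, and put $r_T=1_n-P_T1_n$. For $i\in R$ define
\[
u_i=r_{T\cup N_i}-r_T,\qquad \xi_i=u_i-1_{C_i}.
\]
The vector $u_i$ lies in the range of $P_T$, so it is orthogonal to $r_T$. Hence $\err(T\cup N_i)-\err(T)=\|u_i\|^2$. For $j\in C_i$ we have $r_{T\cup N_i}(j)=1$, and so $\xi_i(j)=-r_T(j)$. Expanding $\|u_i\|^2$ gives
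\begin{equation}\label{eq:inc}
F(T\cup N_i)-F(T)=\|\xi_i\|^2-2\sum_{j\in C_i}r_T(j).
\end{equation}
A column $j$ lies in at most $d$ of the sets $C_i$, because any fixed survivor in $N_j$ must hold $i$. Therefore
\begin{equation}\label{eq:neg}
\frac1{|R|}\sum_{i\in R}\sum_{j\in C_i}|r_T(j)|\le\frac{d\sqrt n\,\|r_T\|}{|R|}=O(d\sqrt q)=o(1).
\end{equation}

Let $G$ be the set of regular columns $i$ that are not lost and have $\|\xi_i\|\le\rho$. For $i\in G$ we have $i\in C_i$. By Cauchy--Schwarz,
\[
(P_T)_{ii}\ge\frac{u_i(i)^2}{\|u_i\|^2}\ge\frac{(1-\rho)^2}{(1+\rho)^2D_i}\ge\frac{1-4\rho}{D_i}.
\]
The trace of $P_T$ is at most $n-|T|\le(1-\delta+\rho)n$. Let $a$ be as in~\eqref{eq:v}. Every positive integer $D$ satisfies $(D-a)(D-a-1)\ge0$, that is, $D+a(a+1)/D\ge2a+1$. Summing over $G$,
\[
(2a+1)|G|\le\Big(v-\frac\gamma2\Big)n+a(a+1)\frac{1-\delta+\rho}{1-4\rho}\,n\le\Big(2a+1-\frac\gamma4\Big)n
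\]
when $\rho$ is small enough. Only $o(n)$ columns are lost or irregular. So there is a constant $c_1>0$ such that, for every admissible $T$, at least a fraction $c_1$ of the columns $i\in R$ have $\|\xi_i\|>\rho$.

\textbf{Step 2: The upward chain.} Put $h=\lceil8K\sqrt\lambda/(c_1\rho^2)\rceil$. Draw $T_0$ from the straggler distribution. For $t=1,\dots,h$, let $T_t=T_{t-1}\cup N_{i_t}$, where the $i_t$ are independent and uniform in $R$. The following hold together with probability $1-o(1)$.
\begin{itemize}
\item We have $|T_0|\ge(\delta-\rho)n$.
\item At least $c_1h/2$ steps either start from an inadmissible set or have $\|\xi_{i_t}\|>\rho$. Indeed, by Step 1 their number stochastically dominates $\mathrm{Bin}(h,c_1)$.
\item Over the steps that start from admissible sets, the last terms in~\eqref{eq:inc} have total absolute value at most $c_1\rho^2h/4$. This follows from~\eqref{eq:neg} and Markov's inequality.
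\end{itemize}
Suppose that these hold and $T_h\in\mathcal E$. By monotonicity every $T_t$ is admissible. Summing~\eqref{eq:inc} then gives $F(T_h)\ge c_1\rho^2h/4\ge2K\sqrt\lambda$, a contradiction. Thus
\begin{equation}\label{eq:up}
\PP_{\rm up}(T_h\in\mathcal E)\to0.
\end{equation}

\textbf{Step 3: The downward chain.} Now draw $T_h$ from the straggler distribution. Given $T_t$, choose $i_t$ uniformly among its lost regular columns. Obtain $T_{t-1}$ by drawing the states of the workers in $N_{i_t}$ afresh. Stop early if $Z_R(T_t)<\lambda/2$.

A step can restore only lost columns that meet $i_t$. The conditional expectation of the decrease of $Z_R$ is therefore at most $\Lambda(T_t)/Z_R(T_t)\le2\Lambda(T_h)/\lambda$. By~\eqref{eq:B}, the expected total decrease is $O(h)=O(\sqrt\lambda)$. Also $Z_R(T_h)=\mu+O_P(\sqrt\lambda)$, and $\mu\sim\lambda$. So for every $\zeta>0$ there is a constant $K'$ such that, with probability at least $1-\zeta$ for large $n$, the chain completes all $h$ steps and
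\begin{equation}\label{eq:stay}
Z_R(T_t)\ge\mu-K'\sqrt\lambda\qquad\text{for all }t.
\end{equation}

Let $p(T)=\delta^{|T|}(1-\delta)^{n-|T|}$. If $T_t=T_{t-1}\cup N_{i_t}$, resampling $N_{i_t}$ turns $T_t$ into $T_{t-1}$ with probability $q\,p(T_{t-1})/p(T_t)$. Hence every complete downward trajectory $\omega=(T_0,i_1,\dots,i_h)$ satisfies
\[
\PP_{\rm down}(\omega)=p(T_0)\prod_{t=1}^h\frac q{Z_R(T_t)}=\PP_{\rm up}(\omega)\prod_{t=1}^h\frac{\mu}{Z_R(T_t)}.
\]
Under~\eqref{eq:stay}, the last product is at most $(1-K'\sqrt\lambda/\mu)^{-h}=O(1)$. By~\eqref{eq:up},
\[
\PP(\mathcal E)\le\zeta+O(1)\cdot\PP_{\rm up}(T_h\in\mathcal E)=\zeta+o(1).
\]
Since $\zeta$ is arbitrary, $\PP(\mathcal E)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
\begin{proof}
We have $d=O(\sqrt\lambda)$, $V\le d$ and $\sigma^2\le d\lambda$. The hypothesis and~\eqref{eq:basic} give $qn_0=O(\sqrt{d\lambda})$, that is,
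\[
n_0=O\big(n\sqrt{d/\lambda}\big)=o(n).
\]
So $b=\sigma^2/\lambda\ge1-o(1)$. If $\theta\ge1$, then $\lambda\ge n^{4/5-o(1)}$, and hence $n_0=o(n/d^2)$.

Suppose that one of the three conclusions fails. Along a subsequence, and for some constant $\gamma>0$, one of the following holds:
\[
\text{(1) }b=o(V);\qquad\text{(2) }\theta/d\to\infty,\ b\le(1-\gamma)d;\qquad\text{(3) }\theta\to0,\ b\le v(\delta)-\gamma.
\]
In each case $\sigma=O(\sqrt{\lambda V})$. Using~\eqref{eq:basic} again, $\lambda-\mu=qn_0=O(\sqrt{\lambda V})$. By the hypothesis and Chebyshev's inequality, there is then a constant $K'$ such that
\begin{equation}\label{eq:small}
X\le\err-Z_R\le K'\sqrt{\lambda V}
\end{equation}
with probability bounded away from zero.

In case (1), $V\to\infty$, so $\theta\ge V$ for large $n$, and $b=o(d)$. Lemma~\ref{lm:local} gives $X\ge c(V/b)^2\sqrt{\lambda V}$ with probability $1-o(1)$. In case (2), $V=d$, and the same lemma gives $X\ge c(\theta/d)^{5/2}\sqrt{\lambda V}$ with probability $1-o(1)$. In case (3), $V=1$ and Lemma~\ref{lm:rank} applies. Each case contradicts~\eqref{eq:small}.
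\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}
\begin{proof}
The FRC part has size between $L$ and $2L$. It has no excess and fewer than $d^2$ irregular columns. It contributes $O(d^2q)$ to $\EE Z_0$ and $O(d^5q)=o(\lambda)$ to $\sigma^2$. This proves the first two claims.

Now consider one block, with independent uniform bijections, and let $T$ be its set of stragglers. By Hoeffding's inequality, $|T|\le(\delta+1/d)L$ except with probability $e^{-2d^2}$. Fix such a $T$.

\textbf{Step 1: Large deficient sets.} Fix $j$ batches and a set $Q$ of workers, of which $Q_r$ lie in layer $r$. The probability that only workers in $Q$ hold these batches is at most
\begin{equation}\label{eq:amgm}
\prod_{r=1}^d(Q_r/\ell)^j\le(|Q|/L)^{dj},
\end{equation}
by the inequality of arithmetic and geometric means.

For a set $\mathcal X$ of batches, let $\Delta(\mathcal X)$ be $|\mathcal X|$ minus the number of survivors that hold a member of $\mathcal X$. Call $\mathcal X$ \emph{deficient} if $\Delta(\mathcal X)>0$. A deficient set of size $j$ is held only by $T$ and at most $j-1$ other workers. By~\eqref{eq:amgm}, such a set exists with probability at most
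\[
\Big[L^2\big((|T|+j)/L\big)^d\Big]^j.
\]
For $j\le L/d$, the bracket is at most $L^2(\delta+2/d)^d=O(L^2q)$. For $L/d<j\le k\ell$, it is at most $L^2e^{-\sqrt d}\le1/e$, because $k\le k_0$. So a deficient set of size at least four exists with probability $O(L^8q^4+e^{-d^3})$. The excess of a block is at most $L$. This event and the exceptional sets $T$ therefore contribute $o(q^3)$ to its expectation.

\textbf{Step 2: Decoding.} Assume that every deficient set has size at most three. Keep one column per batch and only the surviving rows. The nonzero entries are algebraically independent, so a set of columns is linearly independent exactly when it can be matched to distinct survivors~\cite{edmonds}. By Hall's theorem, the minimal dependent sets are the minimal deficient sets. Call them \emph{circuits}, and let $\mathcal C$ be their union.

The function $\Delta$ is supermodular. If $\mathcal X$ is deficient and $\mathcal Y\not\subseteq\mathcal X$ is a circuit, then
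\[
\Delta(\mathcal X\cup\mathcal Y)\ge\Delta(\mathcal X)+\Delta(\mathcal Y)-\Delta(\mathcal X\cap\mathcal Y)>0 .
\]
So $\mathcal C$ is empty or deficient, and $|\mathcal C|\le3$. Every kernel vector is supported on $\mathcal C$. Hence the row space contains the unit vector of each batch outside $\mathcal C$. The decoder can set all those coordinates to $1$ without changing the coordinates in $\mathcal C$. In particular, the excess is at most $3\lceil d/k\rceil$.

Suppose there is no circuit of size three. Then the batches in $\mathcal C$ that are not lost, if any, all have the same unique survivor. Giving that survivor the decoding coefficient $1$, and then correcting outside $\mathcal C$, leaves an excess of at most $d/n^2$.

\textbf{Step 3: Circuits of size three.} Such a circuit has exactly two survivors $w,w'$. By minimality, each holds at least two of its batches. Fix the three batches and $w,w'$. There are at most nine ways to prescribe two batches for each of the two workers, and each prescription holds with probability at most $(\ell-1)^{-4}$.

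Choose $d-2$ layers that contain neither $w$ nor $w'$. In these layers the three batches must go to stragglers. This is independent of the prescription. As in~\eqref{eq:amgm}, its probability is at most
\[
\left(\frac{|T|}{(d-2)\ell}\right)^{3(d-2)}=O(q^3).
\]
The expected number of circuits of size three is thus $O((k\ell)^3(d\ell)^2\ell^{-4}q^3)=O(k^3d^2\ell q^3)$. Multiply by $3\lceil d/k\rceil$ and average over $T$. The expected excess of the block is
\begin{equation}\label{eq:block}
O(Lq^3d^2k^2)+d/n^2.
\end{equation}

\textbf{Step 4: Fixing the bijections.} By~\eqref{eq:amgm} with $Q=T$, two given batches are both lost with probability $O(q^2)+e^{-2d^2}=O(q^2)$. By Markov's inequality, we can fix bijections for which the expected excess is at most three times~\eqref{eq:block} and the expected number of pairs of lost batches is $O(L^2q^2)$. The number of lost columns in the block then has variance
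\[
q\ell\sum_tb_t^2+O(d^2L^2q^2)=(1+o(1))\,Lq\sum_tb_t^2/d.
\]
With $a=\lfloor d/k\rfloor$, we have $b_t^2=(2a+1)b_t-a(a+1)$. So $\sum_tb_t^2/d=v(1-k/d)$. The blocks are independent, and summing over them completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Part (a).} Necessity follows from Theorem~\ref{thm:first}, applied along a subsequence.

For sufficiency, we must show that the infimum of $\PP(\err>\epsilon n)$ over codes tends to zero. We may pass to a subsequence on which $\lambda=o(d)$ or $\lambda=\Omega(d)$. In the first case, use the FRC and~\eqref{eq:frc}. In the second, choose $g$ with
\[
g=o(d),\qquad \sqrt\lambda+\max\{\lambda-\epsilon n,0\}=o(g).
\]
Use an FRC on $n'=\lfloor g/q\rfloor$ workers and partitions. Note that $d^2\le n'=o(n)$. By~\eqref{eq:frc}, its error is zero with probability at least $1-g/d-o(1)$. On the rest, use the LBC with $k=k_0$. Since $\theta\to0$, its expected excess is $O(\theta^{5/2}\sqrt\lambda)+o(1)=o(\sqrt\lambda)$. By Theorem~\ref{thm:code}, its error is $\lambda-g+O_P(\sqrt\lambda)$. This is at most $\epsilon n$ with probability $1-o(1)$.

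\textbf{Part (b).} We first find codes with
\begin{equation}\label{eq:ach}
\err=\lambda+O_P(\sqrt{\lambda V}).
\end{equation}
If $\theta\ge d$, use the FRC. Otherwise $\theta\le V$, and we use the LBC with $k=\min\{k_0,\lfloor d/V\rfloor\}$. By Theorem~\ref{thm:code}, $\sigma^2=O(\lambda V)$ and
\[
\EE X=O(\theta^{5/2}\sqrt\lambda/V^2)+o(1)=O(\sqrt{\lambda V}).
\]
This proves~\eqref{eq:ach}, and sufficiency follows.

For necessity, suppose that $\PP(\err>\epsilon n)\to0$ while $\epsilon n\le\lambda+K\sqrt{\lambda V}$ along a subsequence. Theorem~\ref{thm:var} gives $\sigma=\Omega(\sqrt{\lambda V})=\Omega(d)$. By Harris' inequality,
\[
\PP(\err>\epsilon n)\ge\PP(Z_0\ge qn_0-d)\;\PP\big(\sigma W>K\sqrt{\lambda V}+d\big).
\]
Both factors are bounded away from zero, by Lemmas~\ref{lm:irr} and~\ref{lm:limit}. This is a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
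By Theorem~\ref{thm:main}, $(d,0)$ is achievable exactly when $\lambda=o(d)$. This is equivalent to $\lambda=o(\log n)$, since either condition forces $d=\Theta(\log n)$. Taking logarithms gives (i).

In (ii), all three loads have $\lambda=\Theta(\epsilon n)$, so Theorem~\ref{thm:main}(b) applies. For load $d_\epsilon-1$ we have $\lambda>\epsilon n$. For load $d_\epsilon+1$ we have $\epsilon n-\lambda\ge(1-\delta)\epsilon n$, whose ratio to $\sqrt{d\lambda}$ tends to infinity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}
\begin{proof}
\textbf{Part (a).} Since $\eta<1/2$, the second claim of Theorem~\ref{thm:first} gives $e^*(\eta)\ge\lambda-O(d)$. For the other direction, use the combined code from the proof of Theorem~\ref{thm:main}(a) with $g=\eta d/2$. Its FRC part has size $o(n)$, because $d=o(\lambda)$, and has nonzero error with probability at most $\eta/2+o(1)$. Its LBC part has error $\lambda-\eta d/2+O_P(\sqrt\lambda)$, and $\sqrt\lambda=o(d)$. So $e^*(\eta)\le\lambda-\eta d/4$ for large $n$.

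\textbf{Part (b).} By~\eqref{eq:ach}, $e^*(\eta)\le\lambda+O(\sqrt{\lambda V})$. The FRC gives $e^*(\eta)\le\lambda+(z_\eta+o(1))\sqrt{d\lambda}$. If $\theta\to0$, the LBC with $k=k_0$ has $\EE X=o(\sqrt\lambda)$ and $\sigma^2=(v(\delta)+o(1))\lambda$. Here $\sigma/d\to\infty$, so Lemma~\ref{lm:limit} gives $e^*(\eta)\le\lambda+(z_\eta+o(1))\sqrt{v(\delta)\lambda}$.

For the lower bounds, take codes with $\PP(\err>e^*(\eta)+1)\le\eta$. By the first upper bound, they satisfy the hypothesis of Theorem~\ref{thm:var}. In particular $\sigma/d\to\infty$. Then~\eqref{eq:basic} and Lemma~\ref{lm:limit} give
\[
e^*(\eta)\ge\lambda+(z_\eta-o(1))\,\sigma .
\]
Since $z_\eta>0$, the three bounds on $\sigma$ in Theorem~\ref{thm:var} complete the proof.
\end{proof}

\end{document}
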